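# Critic Consensus Plays a Hidden Zero-Sum Game on the Set of Team Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** [Grosnit, Cai and Wynter, 2021] introduced actor-critic algorithms in which agents with private rewards learn deterministic policies by averaging their critics over a network. Their test problem has a continuum of optimal policies, which differ in how the work is divided. We determine which optimum their off-policy algorithm selects. Even when the critic is asymptotically exact, the policy keeps moving along the optimal set. It follows gradient play in a zero-sum game, whose payoffs we compute from the private rewards and the network. If effort carries any positive private price in the test problem, the agents are loaded to capacity in order of centrality. On a tree, the centroid is loaded first whatever the consensus weights. Arbitrarily small budget-balanced transfers can select any prescribed optimum, or make the policy circle forever.

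## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) often has many optimal solutions, since the effort of one agent can replace that of another. These solutions are equivalent for the team but not for its members. The algorithms of [1], like those of [2], average the critics and leave each agent in control of its own policy. The authors of [1] note that their bandit experiment has multiple solutions, and they propose the consensus critic as a basis for compensating agents. This raises a question: *when many policies are optimal, which one does critic consensus choose, and who does the work?*

Later analyses of decentralized actor-critic bound the gradient norm [3, 4] or the optimality gap [5], and neither quantity distinguishes between optima. The closest work we know concerns decentralized stochastic gradient descent, where agents average the decision variable itself. There, [6] finds an implicit preference for flat minima, and [7] expands the stationary bias around a minimizer using the same network matrix that appears below. Noise-driven motion along a manifold of minimizers is studied in [8, 9], and selection by an explicitly added vanishing operator in [10]. Under critic consensus, each agent applies its own critic error to its own block of the policy. The result is a game, which need not have a potential. To our knowledge, neither this game nor the selected optimum has been identified before.

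We make three contributions: (1) we compute the game; (2) we prove that the algorithm tracks it, allowing Markovian states, random networks, active constraints and any polynomial separation of the two timescales; and (3) we solve the game for the bandit of [1] with a private price of effort, and show that transfers can reshape it at will.

## 2 Background

There are $N\ge2$ agents and a finite state space $\mathcal S$. Agent $i$ has a private mean reward $R^i(s,a)$ and a deterministic policy $\mu^i_{\theta^i}$, with $\theta^i$ in a compact convex set $\Theta^i$. Let $\Theta=\prod_i\Theta^i$ and $\bar R=\frac1N\sum_iR^i$. Given features $w_\theta(s,a)$, put
$$w_t=w_{\theta_t}(s_t,a_t),\qquad \Psi^i(\theta,s)=\nabla_{\theta^i}\mu^i_{\theta^i}(s)\,\nabla_{a^i}w_\theta(s,a)\big|_{a=\mu_\theta(s)} .$$
Algorithm 2 of [1], with consensus weights $C_t=(c^{ij}_t)$ and Euclidean projections $\Gamma^i$ onto $\Theta^i$, is
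$$\lambda^i_{t+1}=\sum_jc_t^{ij}\big[\lambda^j_t+\beta_t(r^j_{t+1}-w_t\cdot\lambda^j_t)w_t\big],\tag{1}$$
$$\theta^i_{t+1}=\Gamma^i[\theta^i_t+\alpha_tg^i_t],\qquad g^i_t=\Psi^i(\theta_t,s_t)\lambda^i_t.\tag{2}$$
We study two settings in which the limiting critic gives the exact gradient. The technical assumptions are listed in the Appendix and hold throughout.

**Fixed Features (F).** Actions are drawn from a fixed behavior policy, whose state chain has transition matrix $P$ and stationary law $d$. The features do not depend on $\theta$, and $\bar R=w\cdot\lambda_*$ for some $\lambda_*$. The objective is the excursion objective of [1], $J(\theta)=\sum_sd(s)\bar R(s,\mu_\theta(s))$.

**Compatible Features (C).** This is the model of the experiment in [1], with general rewards. There is one state, $\mu_\theta=\theta$, and $a_t=\theta_t+\sigma\eta_t$ with $\sigma>0$ and independent standard Gaussian vectors $\eta_t$. The features are $w_\theta(a)=(a-\theta,1)$. We put $J^i(\theta)=\mathbb E R^i(\theta+\sigma\eta_0)$ and $J=\frac1N\sum_iJ^i$. For quadratic rewards, $J-\bar R$ is constant.

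**Step Sizes.** Define
$$\rho_t=\alpha_t/\beta_t,\qquad \gamma_t=\alpha_t\beta_t,\qquad \tau_t=\sum_{k<t}\gamma_k,\qquad \chi_t=\sqrt{\beta_t}+\sqrt{\rho_t}.$$
A schedule is *$\delta$-slow* if $\beta_t$ and $\rho_t$ are positive, nonincreasing and at most $\delta$, and $\alpha_t\le(1+\beta_t/2)\alpha_{t+1}$. Constant steps are allowed.

A schedule is *polynomial* if $\beta_t\propto(t+t_0)^{-\kappa_1}$ and $\alpha_t\propto(t+t_0)^{-\kappa_2}$, with $t_0\ge1$ and $0<\kappa_1<\kappa_2\le1$. For every $\delta$, such a schedule is eventually $\delta$-slow. We call it *persistent* if $\kappa_1+\kappa_2\le1$, so that $\tau_t\to\infty$. The exponents $(2/5,3/5)$ from the finite-time analysis of actor-critic [11] are persistent.

## 3 Local Gradients of the Hidden Game

Let $\bar C=\mathbb EC_t$ and
$$\Pi=I-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad A=\Pi\bar C=\bar C-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad G=\sum_{k\ge1}A^k .$$
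Assumption 2 gives $\|A\|<1$, $A\mathbf 1=0$ and $\mathbf 1^\top A=0$.

After $k$ consensus steps, a sample of agent $j$ has expected weight $1/N+(A^k)_{ij}$ at agent $i$. This suggests that the actor follows $\nabla J+\beta_tF$, where
$$F^i(\theta)=\sum_{k\ge1}\sum_j(A^k)_{ij}\,\mathbb E\big[R^j(s_0,a_0)\,\Psi^i(\theta,s_k)\,w_\theta(s_0,a_0)\big].\tag{3}$$
The expectation is over a stationary behavior trajectory with $\theta$ frozen. Lemma 3 in the Appendix makes this precise. We first identify the field $F$.

**Theorem 1 (Hidden Game).** *We have $F^i=\nabla_{\theta^i}U^i$ and $\sum_iU^i=0$, where*
$$U^i(\theta)=\sum_{k\ge1}\sum_j(A^k)_{ij}\,\mathbb E\big[R^j(s_0,a_0)\;w(s_0,a_0)\cdot w(s_k,\mu_\theta(s_k))\big]\quad\text{in (F)},$$
$$U^i(\theta)=\sigma^2\sum_jG_{ij}J^j(\theta)\quad\text{in (C)}.$$

*Proof.* In (F) the law of the trajectory does not depend on $\theta$, so the chain rule gives (3). In (C) we have $\Psi^iw_\theta(a_0)=\sigma\eta_0^i$, and differentiating the Gaussian density gives $\mathbb E[\sigma\eta_0^iR^j(\theta+\sigma\eta_0)]=\sigma^2\nabla_{\theta^i}J^j(\theta)$. The payoffs sum to zero because $\mathbf 1^\top A=0$. ∎

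The game vanishes when the rewards are identical, as in the experiment of [1]. It also vanishes when $A=0$, which requires every pair of agents to communicate with positive probability.

## 4 Convergence

**Concave Objectives.** Suppose that $J$ is concave on $\Theta$. Let $J^*$ be its maximum and $M$ its set of maximizers. The *hidden flow* is gradient play restricted to $M$:
$$\dot x=\operatorname{proj}_{\mathcal T_M(x)}F(x),\tag{4}$$
where $\mathcal T_M(x)$ is the tangent cone. For a Lipschitz field on a closed convex set, this equation has a unique absolutely continuous solution $X_\tau(x)$ from each initial point $x$ [12]. Put
$$\omega(\beta)=\max_{\theta\in\Theta}\Big\{\|F\|_\infty\operatorname{dist}(\theta,M)-\frac{J^*-J(\theta)}{\beta}\Big\}.$$
This function is nonnegative and nondecreasing. By compactness, it tends to zero as $\beta\downarrow0$.

**Theorem 2 (Tracking).** *Let $J$ be concave. For all $T,p\ge1$ there are $\delta,K>0$ such that, for every $\delta$-slow schedule and every $n$,*
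$$\sup_{t\ge n,\ \tau_t-\tau_n\le T}\big|\theta_t-X_{\tau_t-\tau_n}(\operatorname{proj}_M\theta_n)\big|^2\le K\big(\operatorname{dist}(\theta_n,M)^2+\omega(\beta_n)+\mathcal E_n\big),\tag{5}$$
*where the random variable $\mathcal E_n\ge0$ satisfies $\|\mathcal E_n\|_{L^p}\le K\chi_n$.*

The algorithm therefore has a third timescale $\tau_t$, slower than those of the critic and the actor. Following the notion of variational stability [13], call $\theta^\circ\in M$ a *stable equilibrium* if $\langle F(x),x-\theta^\circ\rangle<0$ for every other $x\in M$.

**Theorem 3 (Selection).** *Let $J$ be concave.*

*(a) Under a persistent schedule, almost surely $\operatorname{dist}(\theta_n,M)\to0$ and the left side of (5) tends to zero for every $T$. If $\theta^\circ$ is a stable equilibrium, then $\theta_t\to\theta^\circ$ almost surely, from every initial policy.*

*(b) Under any other polynomial schedule, $\theta_t$ converges almost surely to a possibly random point of $M$.*

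*(c) Let $\theta^\circ$ be a stable equilibrium. For every $\varepsilon>0$ there are $\delta,T>0$ such that, under every $\delta$-slow schedule, $\mathbb E|\theta_t-\theta^\circ|\le\varepsilon$ whenever $\tau_t\ge T$.*

**Remark.** The step-size rules of [1] imply $\tau_\infty<\infty$, but the game can still decide the outcome. Take $\beta_t=\delta(1+t/t_0)^{-2/3}$ and $\alpha_t=\delta^2(1+t/t_0)^{-1}$, with $\delta$ as in (c) and $t_0$ large. This schedule obeys those rules, and its limit is within $\varepsilon$ of $\theta^\circ$ in mean. On the other hand, if $\delta$ and $\tau_\infty$ are both small, (5) shows that a policy started in $M$ stays near its starting point with high probability.

**Nonconcave Objectives.** The same game governs curved sets of optima, with $\mathcal T_M(x)$ now the tangent space.

**Theorem 4 (Manifolds of Optima).** *In (F), let $J$ be $C^3$. Let $M$ be a compact $C^3$ submanifold without boundary in the interior of $\Theta$. Suppose that, on $M$, $J$ is constant, $\nabla J=0$, and $\nabla^2J$ is negative definite in the normal directions. Under a persistent schedule, almost surely on the event $\operatorname{dist}(\theta_n,M)\to0$, the left side of (5) tends to zero for every $T$.*

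## 5 Division of Labor

**A Private Price of Effort.** Consider (C) with $\Theta^i=[0,a_{\max}]^m$ and
$$R^i(a)=-\Big(\sum_ja^j-a^*\Big)^{\!\top}\Sigma\,\Big(\sum_ja^j-a^*\Big)-c\,\mathbf 1^\top a^i,\qquad \Sigma\succ0 .$$
The bandit of [1] has $c=0$. The objective is a strictly concave function of the total effort, so $M=\{\theta\in\Theta:\sum_i\theta^i=y^*\}$ for a unique $y^*$. Every agent pays the same price, and every feasible division of $y^*$ is optimal.

**Theorem 5 (The Most Central Agent Does the Work).** *Let $c>0$, use a persistent schedule, and label the agents so that $G_{11}\le\dots\le G_{NN}$.*

*(a) If these inequalities are strict, then almost surely, coordinate by coordinate,*
$$\theta^i_t\to\min\big\{a_{\max},\,(y^*-(i-1)a_{\max})_+\big\}.$$
*If $G_{11}<G_{22}$ and $y^*\in[0,a_{\max}]^m$, then almost surely $\theta^1_t\to y^*$ and $\theta_t^i\to0$ for all $i\ne1$.*

*(b) If $\bar C$ is symmetric, the agents are ordered by increasing total effective resistance $\sum_j\Omega_{ij}$ in the network with conductances $\bar c_{ij}$.*

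*(c) Suppose that all communication takes place on a tree, and that deleting some agent leaves only components with fewer than $N/2$ agents. Then that agent, the centroid, uniquely minimizes $G_{ii}$ for every admissible choice of weights.*

*Proof.* (a) Since $G\mathbf 1=0$, the common part of the reward drops out of Theorem 1. Thus $F^i=-\sigma^2c\,G_{ii}\mathbf 1$ is constant. Any point of $M$ other than the stated limit allows some effort to be moved to an agent with strictly smaller $G_{ii}$, which increases $\langle F,\cdot\rangle$. The stated limit is therefore the unique maximizer of $\langle F,\cdot\rangle$ on $M$. Hence it is a stable equilibrium, and Theorem 3(a) applies.

(b) With $L=I-\bar C$, we have $G=L^+-\Pi$ and $\Omega_{ij}=L^+_{ii}+L^+_{jj}-2L^+_{ij}$. Hence $\sum_j\Omega_{ij}=NL^+_{ii}+\operatorname{tr}L^+$.

(c) A doubly stochastic matrix carries equal weight in both directions across any cut, so on a tree $\bar C$ is symmetric. Its edge weights are positive because $\|A\|<1$. Effective resistance is then path length, with edge lengths $1/\bar c_{ij}$. Moving from $i$ to a neighbor $j$ changes the total resistance by $(N-2n_j)/\bar c_{ij}$, where $n_j$ counts the agents on the side of $j$. This is positive at every step away from the centroid. ∎

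The order in (b) is that of information centrality [14], and (c) uses the classical fact that the median of a tree is its centroid. The mechanism is that a peripheral agent's own costs linger in its critic. It overestimates the price of its effort and withdraws, and better-connected agents make up the shortfall. On a star with $N\ge3$ and enough capacity, the hub ends up doing everything. The drift is proportional to $c$, so a smaller price delays this outcome but does not prevent it.

**Compensation Schemes.** Budget-balanced transfers change neither $J$ nor the limiting critic at any given policy. They nevertheless control the hidden game.

**Theorem 6 (Every Polynomial Zero-Sum Game Occurs).** *In (C), suppose that $\bar C$ is invertible. For any polynomials $V^i(\theta)$ with $\sum_iV^i=0$, there are polynomials $\Delta^i(a)$ with $\sum_i\Delta^i=0$ such that replacing $R^i$ by $R^i+\varepsilon\Delta^i$ replaces $U^i$ by $U^i+\varepsilon V^i$.*

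*In particular, suppose that the rewards are identical and $J$ is concave. For each $y\in M$ there are such transfers for which $\theta_t\to y$ almost surely, for every $\varepsilon>0$ and every persistent schedule.*

*Proof.* On $\mathbf 1^\perp$ we have $A=\bar C$, so $G=A(I-A)^{-1}$ is a bijection of $\mathbf 1^\perp$. Gaussian smoothing is a linear bijection of the polynomials, since it only adds terms of lower degree. Apply both inverses to $\sigma^{-2}V$ to obtain $\Delta$. For the second claim, take
$$V^i=-\tfrac12|\theta^i-y^i|^2+\tfrac1{2(N-1)}\sum_{j\ne i}|\theta^j-y^j|^2 .$$
Then $F(\theta)=\varepsilon(y-\theta)$, and $y$ is a stable equilibrium. ∎

**A Policy That Circles Forever.** Consider (F) with one state, two agents, $\mu_\theta=\theta\in\Theta=[-2,2]^2$, and behavior uniform on $\Theta$. Let $w$ be an orthonormal basis of the polynomials of degree at most four. Take $\varepsilon>0$, noiseless rewards, and
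$$R^{1,2}(a)=-\tfrac14(|a|^2-1)^2\pm\varepsilon a^1a^2,\qquad C_t=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.$$
Then $G=\Pi$ and $U^1=-U^2=\varepsilon\theta^1\theta^2$. The optimal set is the unit circle, and $F=\varepsilon(\theta^2,-\theta^1)$ rotates it.

Start on the circle with $\lambda^i_0=\lambda_*$, and use a persistent schedule that is $\delta$-slow for a small $\delta$. By (1), the average critic stays at $\lambda_*$ and the disagreement is surely $O(\beta_t)$. Thus $g_t=(1-|\theta_t|^2)\theta_t+O(\beta_t)$. The distance $D_t$ to the circle satisfies $D_{t+1}\le(1-\frac34\alpha_t)D_t+O(\gamma_t)$ while $D_t\le\frac12$, so it stays below $\frac12$ and tends to zero. By Theorem 4, almost surely every point of the circle is a limit point of $\theta_t$. The critics converge to the true team reward and the return converges to its maximum, but the policy does not converge.

## 6 Conclusion

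Critic consensus optimizes the team objective and then settles the remaining freedom by a zero-sum game. The disagreement between critics vanishes, yet its accumulated effect can move all the work to one agent. A compensation scheme built on the consensus critic should take this into account, since an agent's contribution may reflect only its position in the network.

Our results concern the off-policy algorithm with an asymptotically exact critic. With a temporal-difference critic, or a misspecified critic under Markovian sampling, we expect the step-size bias of [15] to add a common payoff to the game. We have not proved this. Another direction is to cancel the game by extrapolating between critics with two step sizes.

## 7 Appendix

### Assumptions

**Assumption 1 (Environment).** In (F), $P$ is irreducible and aperiodic, $w$ is $C^2$ in $a$, and $\mu$ is $C^2$ in $\theta$. Under the behavior policy, $w$ and the $R^i$ have finite moments of all orders, and the stationary mean of $ww^\top$ is positive definite. In (C), the $R^i$ are measurable with polynomial growth. In both settings, $r_{t+1}-(R^i(s_t,a_t))_i$ is a centered i.i.d. sequence with finite moments, independent of the other sources of randomness. All agents start from the same deterministic critic.

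**Assumption 2 (Random matrices).** The $C_t$ are i.i.d., nonnegative, row stochastic, supported on the communication graph, and independent of the other sources of randomness. The mean $\bar C$ is column stochastic, and $q:=\|\mathbb E[C_t^\top\Pi C_t]\|<1$.

Jensen's inequality gives $\|A\|^2\le q$.

### Notation and moment bounds

Let $\mathcal F_t$ be the history just before $a_t$ is drawn. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Constants $K$, and those implicit in $O(\cdot)$, are deterministic and independent of the time indices and the schedule.

We write $Y_t=O_*(c_t)$ if, for every $p$, $\|Y_t\|_{L^p}\le K_pc_t$ once $\delta$ is small enough in terms of $p$. By Hölder's inequality, such bounds multiply. The ratios $\beta_t/\beta_{t+1}$ and $\rho_t/\rho_{t+1}$ lie in $[1,1+\beta_t/2]$, since their product is $\alpha_t/\alpha_{t+1}$.

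Let $\Psi$ stack the $\Psi^i$, and write
$$B(s_t)=\mathbb E[w_tw_t^\top\mid\mathcal F_t],\qquad b_{\theta_t}(s_t,s_{t+1})=\mathbb E[r_{t+1}w_t^\top\mid\mathcal F_t,s_{t+1}].$$
Let $\bar\Psi(\theta)$ and $\bar B\succ0$ be the means under $d$. Put $\lambda_\theta=\lambda_*$ in (F). In (C), where $\bar B=\operatorname{diag}(\sigma^2I,1)$, put $\lambda_\theta=(\nabla J(\theta),J(\theta))$. In both settings, $\Psi$, $b_\theta$, $\lambda_\theta$ and $F$ are Lipschitz on $\Theta$, and the conditional moments of $w_t$ and $r_{t+1}$ given $\mathcal F_t$ are bounded. With $\bar r_{t+1}$ the average reward,
$$\bar\Psi(\theta)\lambda_\theta=\nabla J(\theta),\qquad \mathbb E[(\bar r_{t+1}-w_t\cdot\lambda_{\theta_t})w_t\mid\mathcal F_t,s_{t+1}]=0.\tag{6}$$

Let $\bar\lambda_t$ be the average critic and $Z_t$ the matrix with rows $\lambda^i_t-\bar\lambda_t$. Equation (1) becomes
$$Z_{t+1}=\Pi C_t\tilde Z_t,\qquad \tilde Z_t=Z_t(I-\beta_tw_tw_t^\top)+\beta_t\Pi r_{t+1}w_t^\top,\tag{7}$$
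$$\bar\lambda_{t+1}=\bar\lambda_t-\beta_tw_tw_t^\top(\bar\lambda_t-\lambda_{\theta_t})+\beta_t\xi_{t+1},\tag{8}$$
where $\xi_{t+1}=(\bar r_{t+1}-w_t\cdot\lambda_{\theta_t})w_t+\tilde Z_t^\top C_t^\top\mathbf 1/(N\beta_t)$. From (6), $\bar C^\top\mathbf 1=\mathbf 1$ and $\tilde Z_t^\top\mathbf 1=0$, we get
$$\mathbb E[\xi_{t+1}\mid\mathcal F_t,s_{t+1}]=0.\tag{9}$$

We handle Markov noise through the Poisson equation, as in [16]. The operator $H=\sum_{k\ge0}(P^k-\mathbf 1d^\top)$ satisfies $Hf-PHf=f-\sum_sd(s)f(s)$.

**Lemma 1.** *We have $Z_t=O_*(\beta_t)$, and $\xi_{t+1}$, $\bar\lambda_t$ and $g_t$ are $O_*(1)$.*

*Proof.* Let $p\ge2$ and $\Phi_{k,t}=\Pi C_{t-1}\cdots C_k$. Since $\Pi C_t\Pi=\Pi C_t$, we have $\mathbb E|\Phi_{k,t}|^2\le Nq^{t-k}$. Also $|\Phi_{k,t}|\le\sqrt N$, so $\|\Phi_{k,t}\|_{L^p}\le\sqrt Nq^{(t-k)/p}$. Unrolling (7) gives
$$Z_t=\sum_{k<t}\beta_k\,\Phi_{k,t}\,r_{k+1}w_k^\top\prod_{k<l<t}(I-\beta_lw_lw_l^\top).$$
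By successive conditioning, the operator norm of the product is at most $(1+K_p\delta)^{t-k}$ in $L^p$. Moreover, $\beta_k\le(1+\delta)^{t-k}\beta_t$. For small $\delta$, Hölder's inequality bounds the sum by $\beta_t$ times a convergent geometric series. This proves the claims for $Z_t$ and $\xi_{t+1}$.

Next put $y_t=(I-\beta_t(HB)(s_t))\bar\lambda_t$, whose norm is comparable to $|\bar\lambda_t|$. We have
$$\mathbb E[w_tw_t^\top+(HB)(s_{t+1})\mid\mathcal F_t]=\bar B+(HB)(s_t).$$
Together with (8) and $\beta_t-\beta_{t+1}\le\beta_t^2$, this gives
$$y_{t+1}=(I-\beta_t\bar B)y_t+\beta_tm_{t+1}+\zeta_{t+1}.$$
Here $m_{t+1}$ is a martingale difference with $\|m_{t+1}\|_{L^p}\le K\|y_t\|_{L^p}$, and $\|\zeta_{t+1}\|_{L^p}\le K\beta_t^2\|y_t\|_{L^p}+K\beta_t$. In the Taylor expansion of $|(I-\beta_t\bar B)y_t+\beta_tm_{t+1}|^p$, the term linear in $m_{t+1}$ has mean zero. With $k_0$ the least eigenvalue of $\bar B$, we obtain
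$$\|y_{t+1}\|_{L^p}\le(1-k_0\beta_t+K\beta_t^2)\|y_t\|_{L^p}+K\beta_t .$$
Hence $\bar\lambda_t=O_*(1)$, and then $g_t=O_*(1)$. ∎

For a polynomial schedule, we restart this proof at a time $n_1$ after which the schedule is $\delta$-slow. The critics at time $n_1$ have finite moments, and the extra term coming from $Z_{n_1}$ is bounded like the others. The required $\delta$ does not depend on these moments. All estimates below therefore hold for polynomial schedules when $n\ge n_1$, with constants that may depend on the schedule.

### Averaging on the third timescale

Fix $T$ and $n$, and let $W=W(n,T)=\{t\ge n:\tau_{t+1}-\tau_n\le T\}$. Then $\sum_W\gamma_t\le T$ and $\sum_W\alpha_t^2\le T\rho_n$. For a sequence $y$, put
$$[y]=\sup_{l\in W}\Big|\sum_{t=n}^ly_t\Big|.$$
Call $y$ *negligible* if $[y]=O_*(\chi_n)$, and write $y_t\approx y'_t$ if $y-y'$ is negligible. We use the following rules.

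* **(N1)** Terms $O_*(\gamma_t\chi_n)$ are negligible, by the triangle inequality. These include $O_*(\alpha_t^2)$ and $O_*(\gamma_t\beta_t)$. So are terms $O_*(c_t-c_{t+1})$ for $c\in\{\alpha,\beta,\gamma,\rho\}$.
* **(N2)** Martingale differences that are $O_*(\alpha_t)$ are negligible, by Burkholder's inequality.
* **(N3)** If $y_t=O_*(\alpha_t)$, then $y_{t+1}-y_t$ is negligible, since $\sum_W(|y_t|^2+|y_{t+1}|^2)=O_*(\rho_n)$.
* **(N4)** If $f_t:\mathcal S\to\mathbb R$ is $\mathcal F_t$-measurable, has $d$-mean zero and is $O_*(\alpha_t)$, then $f_t(s_t)\approx H(f_{t+1}-f_t)(s_{t+1})$. In particular, $[f_t(s_t)]=O_*(1)$ if $f_{t+1}-f_t=O_*(\gamma_t)$.

Rule (N4) follows from (N3) and (N2), because the difference of its two sides is
$$\{Hf_t(s_t)-Hf_{t+1}(s_{t+1})\}+\{Hf_t(s_{t+1})-PHf_t(s_t)\}.$$

The fluctuations of the average critic can be much larger than the drift $\beta_tF$ that we want to isolate. To show that they cancel despite the projection, we compare the policy with its moving average. Define
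$$z_n=\theta_n,\qquad z_{t+1}=z_t+\beta_t(\theta_t-z_t),\qquad v_t=\frac{\theta_t-z_t}{\rho_t},\qquad e_t=\bar\lambda_t-\lambda_{z_t}.$$
Then $z_t\in\Theta$ and $z_{t+1}-z_t=\alpha_tv_t$.

**Lemma 2.** *The vectors $v_t$ and $e_t$ are $O_*(1)$, their increments are $O_*(\beta_t)$, and*
$$\sup_{t\in W}\rho_{t+1}|e_{t+1}|^2+\sum_{t\in W}\alpha_t(|v_t|^2+|e_t|^2)=O_*(1).$$

*Proof.* The projection is nonexpansive and fixes $z_{t+1}$, so
$$\rho_{t+1}|v_{t+1}|\le\rho_t|(1-\beta_t)v_t+\beta_tg_t|.\tag{10}$$
Thus $\|v_{t+1}\|_{L^p}\le(1-\beta_t/2)\|v_t\|_{L^p}+K\beta_t$, and $v_t=O_*(1)$. Lemma 1 gives $e_t=O_*(1)$. The increments of $\theta_t$ and $z_t$ are $O_*(\alpha_t)$, which with (8) gives the bounds on the increments of $v_t$ and $e_t$.

Squaring (10) and using $\rho_t/\rho_{t+1}\le1+\beta_t/2$ gives
$$\rho_{t+1}|v_{t+1}|^2\le\rho_t|v_t|^2-\tfrac32\alpha_t|v_t|^2+2\alpha_t\langle v_t,g_t\rangle+O_*(\gamma_t).$$
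By (6) and Lemma 1,
$$g_t=\nabla J(z_t)+(\Psi(z_t,s_t)-\bar\Psi(z_t))\lambda_{z_t}+O(\rho_t|v_t|+|e_t|)+O_*(\beta_t).$$
Pair each term with $\alpha_tv_t$. The first gives $J(z_{t+1})-J(z_t)+O_*(\alpha_t^2)$, which telescopes. The second has partial sums $O_*(1)$ by (N4). Young's inequality handles the third, and the fourth gives $O_*(\gamma_t)$. For small $\delta$, therefore,
$$\rho_{t+1}|v_{t+1}|^2\le\rho_t|v_t|^2-\alpha_t|v_t|^2+K_1\alpha_t|e_t|^2+y_t,\qquad [y]=O_*(1).\tag{11}$$

By (8), $\mathbb E[e_{t+1}-e_t\mid\mathcal F_t]=-\beta_tB(s_t)e_t+O(\alpha_t|v_t|)$. Expand $\rho_t|e_{t+1}|^2$. The martingale term is covered by (N2), and the quadratic term is $O_*(\gamma_t)$. Apply (N4) to $f_t(s)=\alpha_t\langle e_t,(B(s)-\bar B)e_t\rangle$, whose increments are $O_*(\gamma_t)$. Young's inequality then gives
$$\rho_{t+1}|e_{t+1}|^2\le\rho_t|e_t|^2-k_0\alpha_t|e_t|^2+K_2\delta^2\alpha_t|v_t|^2+y'_t,\qquad [y']=O_*(1).\tag{12}$$
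Add $(K_1+1)/k_0$ times (12) to (11), take $\delta$ small, and sum over $t$. ∎

Lemma 2 and the Cauchy–Schwarz inequality give one more rule.

* **(N5)** Terms bounded by $\gamma_t|e_t|O_*(1)$ or by $K\alpha_t\rho_t(|v_t|^2+|e_t|^2)$ are negligible. Their absolute sums are $O_*(\sqrt{\beta_n})$ and $O_*(\rho_n)$, respectively.

**Lemma 3.** *Let $u_t(\theta)=\theta-x_t$, where the $x_t\in\Theta$ are $\mathcal F_n$-measurable and $|x_{t+1}-x_t|\le\|F\|_\infty\gamma_t$. In (F), we also allow $u_t=u$ for a fixed Lipschitz field $u$. Then*
$$\alpha_t\langle u_t(\theta_t),g_t\rangle\approx\big\langle u_t(\theta_t),\ \alpha_t\nabla J(\theta_t)+\gamma_tF(\theta_t)\big\rangle .$$

*Proof.* Let $Q_t(s)$ be the matrix with rows $u^i_t(\theta_t)^\top\Psi^i(\theta_t,s)$. Then
$$\langle u_t(\theta_t),g_t\rangle=\langle u_t(\theta_t),\Psi(\theta_t,s_t)\bar\lambda_t\rangle+\langle Q_t(s_t),Z_t\rangle .$$

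**Step 1: the average critic contributes $\nabla J$.** Put $h_t(\theta)=\bar B^{-1}\bar\Psi(\theta)^\top u_t(\theta)$ and $\hat e_t=\bar\lambda_t-\lambda_{\theta_t}$. By (6),
$$\alpha_t\langle u_t(\theta_t),\Psi(\theta_t,s_t)\bar\lambda_t-\nabla J(\theta_t)\rangle=f_t(s_t)+\alpha_t\langle h_t(\theta_t),B(s_t)\hat e_t\rangle,\tag{13}$$
where
$$f_t(s)=\alpha_t\langle u_t(\theta_t),(\Psi(\theta_t,s)-\bar\Psi(\theta_t))\bar\lambda_t\rangle-\alpha_t\langle h_t(\theta_t),(B(s)-\bar B)\hat e_t\rangle .$$

In (C), $f_t=0$. In (F), $\hat e_t=e_t$. By (8), $f_{t+1}-f_t$ is then a bounded $\mathcal F_t$-measurable linear image of $\gamma_t\xi_{t+1}$, plus
$$\gamma_t|e_t|O_*(1)+O_*(\alpha_t^2)+O_*(\alpha_t-\alpha_{t+1}).$$
By (9), the first part remains a martingale difference after applying $H$ and evaluating at $s_{t+1}$. Hence $f_t(s_t)\approx0$ by (N4), (N2), (N5) and (N1).

In the last term of (13), replace $h_t(\theta_t)$ by $\tilde h_t=h_t(z_t)$. The error is at most $K\alpha_t\rho_t|v_t|(|e_t|+\rho_t|v_t|)$, which is negligible by (N5). By (8) and (N2),
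$$\alpha_t\langle\tilde h_t,B(s_t)\hat e_t\rangle\approx-\rho_t\langle\tilde h_t,e_{t+1}-e_t\rangle-\rho_t\langle\tilde h_t,\lambda_{z_{t+1}}-\lambda_{z_t}\rangle .\tag{14}$$
Up to sign, the first term on the right equals
$$\big\{\rho_{t+1}\langle\tilde h_{t+1},e_{t+1}\rangle-\rho_t\langle\tilde h_t,e_t\rangle\big\}+(\rho_t-\rho_{t+1})\langle\tilde h_{t+1},e_{t+1}\rangle-\rho_t\langle\tilde h_{t+1}-\tilde h_t,e_{t+1}\rangle .$$
The braces telescope to $O_*(\sqrt{\rho_n})$ by Lemma 2. The middle term is covered by (N1). Since $|\tilde h_{t+1}-\tilde h_t|\le K(\alpha_t|v_t|+\gamma_t)$, the last term is bounded by $K\alpha_t\rho_t|v_t||e_t|+O_*(\gamma_t\rho_t)$ and is negligible.

The second term on the right of (14) is zero in (F). In (C), $\tilde h_t=(\sigma^{-2}(z_t-x_t),0)$. With $\psi_t=\langle z_t-x_t,\nabla J(z_t)\rangle-J(z_t)$, Taylor's formula gives
$$\langle z_t-x_t,\nabla J(z_{t+1})-\nabla J(z_t)\rangle=\psi_{t+1}-\psi_t+O_*(\gamma_t).$$
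Since $\psi_t$ is bounded and $\rho_t$ is nonincreasing, summation by parts gives $[\rho_t(\psi_{t+1}-\psi_t)]=O(\rho_n)$. Thus (13) is negligible.

**Step 2: the disagreement contributes $F$.** Put $Y_t=Z_t/\beta_t=O_*(1)$. By (7),
$$Y_{t+1}=\Pi C_t(Y_t+r_{t+1}w_t^\top)+O_*(\beta_t).$$
Let $\hat Q_t=\sum_{k\ge0}(A^\top)^kP^kQ_t$, where $P$ acts on the state argument. Then $\hat Q_t=Q_t+A^\top P\hat Q_t$ and $\hat Q_{t+1}-\hat Q_t=O_*(\alpha_t)$. For $y_t=\langle\hat Q_t(s_t),Y_t\rangle$, the independence of $C_t$ gives
$$\mathbb E[y_{t+1}\mid\mathcal F_t]=y_t-\langle Q_t(s_t),Y_t\rangle+\varphi_t(s_t)+O_*(\beta_t),$$
where $\varphi_t(s)=\sum_{s'}P(s,s')\langle\hat Q_t(s'),A\,b_{\theta_t}(s,s')\rangle$.

Multiplying by $\gamma_t$ and using (N1)–(N3) gives $\alpha_t\langle Q_t(s_t),Z_t\rangle\approx\gamma_t\varphi_t(s_t)$. Since $\varphi_{t+1}-\varphi_t=O_*(\alpha_t)$, rules (N4) and (N1) replace $\varphi_t(s_t)$ by its $d$-mean. Expanding $\hat Q_t$ and using the Markov property shows that this mean is $\langle u_t(\theta_t),F(\theta_t)\rangle$, with $F$ as in (3). ∎

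### Proof of Theorem 2

As in [10], we offset a normal vector to $M$ against the optimality gap. Let $x(\tau)=X_{\tau-\tau_n}(\operatorname{proj}_M\theta_n)$, $x_t=x(\tau_t)$ and $V_t=|\theta_t-x_t|^2$. Since $x_{t+1}\in\Theta$,
$$V_{t+1}\le V_t+2\langle\theta_t-x_t,\ \alpha_tg_t-(x_{t+1}-x_t)\rangle+O_*(\alpha_t^2).\tag{15}$$

By Moreau's decomposition, $\dot x=F(x)-\nu$, where $\nu(\tau)$ is normal to $M$ at $x(\tau)$ and $|\dot x|,|\nu|\le\|F\|_\infty$. Hence $\langle\theta_t-x(\tau),\nu(\tau)\rangle\le\|F\|_\infty\operatorname{dist}(\theta_t,M)$. Integrating over $[\tau_t,\tau_{t+1}]$ gives
$$-\langle\theta_t-x_t,x_{t+1}-x_t\rangle\le\gamma_t\|F\|_\infty\operatorname{dist}(\theta_t,M)-\gamma_t\langle\theta_t-x_t,F(x_t)\rangle+O(\gamma_t^2).$$
Concavity gives $\langle\theta_t-x_t,\nabla J(\theta_t)\rangle\le J(\theta_t)-J^*$. Insert these two bounds and Lemma 3 into (15). Since $F$ is Lipschitz and $\alpha_t=\gamma_t/\beta_t$,
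$$V_{t+1}\le V_t+K\gamma_tV_t+2\gamma_t\omega(\beta_n)+y_t$$
with $y$ negligible. Summing and applying Gronwall's inequality proves (5) for any $\mathcal E_n\ge[y]$. ∎

We record one more estimate. Use (15) and Lemma 3 with $x_t$ equal to a fixed element of $M$, and sum over $W$. After enlarging $\mathcal E_n$ by another $O_*(\chi_n)$ term,
$$\sum_{t\in W}\alpha_t\,(J^*-J(\theta_t))\le K+\mathcal E_n.\tag{16}$$

### Proof of Theorem 3

For a polynomial schedule, $\chi_n$ decays polynomially. Taking $p$ large gives $\sum_{n\ge n_1}\mathbb E\,\mathcal E_n^p<\infty$. Hence, almost surely, $\mathcal E_n\to0$ for every integer $T$.

If $\theta^\circ$ is a stable equilibrium, then along (4),
$$\tfrac{d}{d\tau}\tfrac12|x-\theta^\circ|^2\le\langle F(x),x-\theta^\circ\rangle .$$
The right side is nonpositive, and it is bounded away from zero outside any neighborhood of $\theta^\circ$. So for each $\varepsilon>0$ there is $T_\varepsilon$ such that
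$$|X_\tau(x)-\theta^\circ|\le\varepsilon\qquad\text{for all }x\in M,\ \tau\ge T_\varepsilon.\tag{17}$$

(a) For large $t$, choose $n$ with $\tau_t-\tau_n\in[1,2]$. Since $\sum_{k\in W(n,1)}\alpha_k\ge1/(2\beta_n)$, estimate (16) gives an index $k\in W(n,1)$ with $J^*-J(\theta_k)\le2\beta_n(K+\mathcal E_n)$. As $t\to\infty$, we have $k\to\infty$ and $\operatorname{dist}(\theta_k,M)\to0$. The pathwise bound (5), started at $k$ with $T=2$, now gives $\operatorname{dist}(\theta_t,M)\to0$.

The right side of (5) therefore tends to zero for every $T$. Choosing $n$ with $\tau_t-\tau_n\in[T_\varepsilon,T_\varepsilon+1]$ and using (17) gives $\limsup_t|\theta_t-\theta^\circ|\le\varepsilon$ for every $\varepsilon$.

(b) Here $\tau_\infty<\infty$, so $W(n,1)=\{t\ge n\}$ for large $n$. Since $\sum_t\alpha_t=\infty$, estimate (16) gives a subsequence of indices $k$ with $\operatorname{dist}(\theta_k,M)\to0$. Along it, (5) gives
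$$\sup_{t\ge k}|\theta_t-\operatorname{proj}_M\theta_k|\le\|F\|_\infty(\tau_\infty-\tau_k)+o(1)\to0 .$$
Thus $\theta_t$ is Cauchy, with limit in $M$.

(c) Let $T=T_{\varepsilon/2}+2$. Given $\tau_t\ge T$, choose $n$ with $\tau_t-\tau_n\in[T-1,T]$. Taking expectations in (16) gives a deterministic $k\in W(n,1)$ with $\mathbb E[J^*-J(\theta_k)]\le K\delta$. By compactness, $\mathbb E\operatorname{dist}(\theta_k,M)^2\to0$ as $\delta\to0$, uniformly in $t$ and in the schedule. Since $\tau_t-\tau_k\in[T_{\varepsilon/2},T]$, the claim follows from (5) started at $k$ and from (17). ∎

### Proof of Theorem 4

Let $\mathsf p$ be a $C^2$ map that agrees with the nearest-point projection near $M$. For $x\in M$, $D\mathsf p(x)$ is the orthogonal projection onto the tangent space. The symmetric matrix $\nabla^2J(x)$ vanishes on that space, so $D\mathsf p(x)\nabla^2J(x)=0$. Taylor's formula and nondegeneracy in the normal directions give, near $M$,
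$$|D\mathsf p(\theta)\nabla J(\theta)|\le K\operatorname{dist}(\theta,M)^2\le K'|\nabla J(\theta)|^2.\tag{18}$$

Let $\phi$ be $J$ or a coordinate of $\mathsf p$, and apply Lemma 3 with $u=\nabla\phi$. That lemma does not use concavity. As in the previous proof, its error tends to zero almost surely as $n\to\infty$, and so does $\sum_W\alpha_t^2|g_t|^2$.

On the event $\operatorname{dist}(\theta_t,M)\to0$, the iterates are eventually interior to $\Theta$, so the projection in (2) is inactive. Hence, uniformly over $l\in W$,
$$\phi(\theta_{l+1})-\phi(\theta_n)=\sum_{t=n}^l\big\langle\nabla\phi(\theta_t),\ \alpha_t\nabla J(\theta_t)+\gamma_tF(\theta_t)\big\rangle+o(1).$$
For $\phi=J$, the left side and $\nabla J(\theta_t)$ both tend to zero, so $\sum_W\alpha_t|\nabla J(\theta_t)|^2\to0$. For the coordinates of $\mathsf p$, estimate (18) then shows that $x_t=\mathsf p(\theta_t)$ satisfies
$$x_{l+1}=x_n+\sum_{t=n}^l\gamma_t\,D\mathsf p(x_t)F(x_t)+o(1).$$
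This is the Euler scheme for the Lipschitz equation (4), with vanishing steps and a vanishing cumulative error. Gronwall's inequality and $|\theta_t-x_t|\to0$ complete the proof. ∎
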